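# The Noiseless Neural Tangent Kernel at Polynomial Widths: The Price of Fast Learning Curves and the Height of the Second Peak

Claude

*Autonomous unpublished manuscript*

## Abstract

Adlam and Pennington found two unusual features of regression with the Neural Tangent Kernel of a one-hidden-layer network. The test error has a second peak when the width is near the sample size $m$, and noiseless learning curves can decay as $m^{-2}$. We determine how far each effect can go. For spherical inputs in dimension $d$, we prove matching upper and lower bounds on the noiseless test error. They hold for every mean-zero teacher and for all polynomial sample sizes and widths with $m\ge d$ and at least $m\log^2m$ first-layer parameters. The $m^{-2}$ law is never beaten, and at the peak it degrades to $m^{-1}$ even with the best ridge. For a linear teacher and $m\gg d^{3/2}$, the law requires order $m^2$ parameters. At the standard initialization, widening the centered model can increase its optimally regularized error by a factor of order $\sqrt d$, and by no more.

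## 1. Introduction

The Neural Tangent Kernel (NTK) is one of the few models of a neural network in which the effect of width on generalization can be computed. It is often assumed that, once the parameters far outnumber the samples, extra width only moves the predictor closer to its infinite-width limit.

Adlam and Pennington (2020), henceforth AP, showed that the approach to this limit need not be monotone. They let the sample size $m$, the input dimension $d$ and the width $n$ grow proportionally, and found a second peak near $n=m$ caused by the second-layer weights. They also found that the noiseless error decays as $(d/m)^2$ at large width.

A proportional limit determines the error only up to an additive $o(1)$. It therefore cannot say how the width must grow to sustain a learning curve that tends to zero, or how tall the peak can become as a function of $d$.

We answer both questions with one estimate. Consider the centered model at the standard initialization, and a harmonic teacher of degree $\ell$ that the kernel starts to learn at $D\asymp d^\ell$ samples. For $m\ge D$ we prove

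$$E_{\rm test}\asymp \frac{D^2}{m^2}+\frac{D}{nd}+\frac{Dn}{(m+n)^2}.\tag{1}$$

The first term is the fast learning curve. The other two are the costs of finite width in the first and second layers. At $n\asymp m$, the last term is of the order of the square root of the first.

### 1.1 Our Contributions

1. We determine the noiseless test error of the full finite-width NTK up to constants, for all mean-zero teachers, with and without centering. The lower bound holds for every ridge $\gamma\ge0$.
2. We give necessary and sufficient conditions on the width for the $m^{-2}$ law.
3. We show that the worst-case relative height of the second peak in the centered model is of order $1+\sqrt d/s$, where $s$ is the initial variance of the second layer.
4. We show that without centering, at the standard initialization, a linear teacher has error at least of order $m^{-2/3}$ at every width we consider.

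### 1.2 Related Work

The closest work is AP. For a linear teacher, their large-width limit gives the first term of (1). Their large-dataset limit also contains the term $dn/m^2$, which is the rising side of the peak. Both formulas are expansions made after the proportional limit, where the middle term of (1) vanishes.

At polynomial scalings, Ghorbani et al. (2021) identified which degrees linearized networks can learn. Montanari and Zhong (2022) proved that the first-layer NTK has its infinite-width risk up to an additive error $\tilde O(\sqrt{m/nd})$. They suggest that the second layer changes little, because it has so few parameters. For noiseless rates, (1) shows that this layer dominates the finite-width error once $n\gg m/\sqrt d$. Benigni and Paquette (2025) computed the NTK spectrum at $nd\asymp m$, just below our range.

Multiplicative risk estimates are known for fixed kernels (Misiakiewicz and Saeed, 2024) and, under a concentration assumption, for a single layer of random features (Defilippis et al., 2024). They account for the first term of (1) and for a $1/n$ correction in wide random feature models. Neither treats two layers that share their weights.

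Atanasov et al. (2023) observed that finite networks leave the infinite-width learning curve near $m\sim\sqrt n$. Section 6.2 proves a version of this for our model. Simon et al. (2024) showed, within a Gaussian risk formula, that more random features help under optimal ridge. For the NTK with nonnegative ridge, we find that the analogous statement fails by a polynomial factor.

Other sources of multiple descent are studied by d'Ascoli et al. (2020), Chen et al. (2021) and Huang et al. (2026). The cost of a random initial function is studied by Zhang et al. (2020) and Chen et al. (2024).

## 2. Preliminaries

### 2.1 Problem Setup and Notation

The inputs $x_1,\dots,x_m$ are independent and uniform on the unit sphere of $\mathbb R^d$, and they form the columns of $X$. This is the fixed-norm version of AP's rescaled Gaussian inputs. Our $d,n,s$ are their $n_0,n_1,\sigma_{W_2}^2$.

The labels are $y_i=Y(x_i)$, where the teacher $Y\in L^2$ has mean zero. We write $P_\ell$ for the projection onto spherical harmonics of degree $\ell$, and $\|u\|_M^2=u^\top Mu$.

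### 2.2 Neural Tangent Kernel Regression

The network at initialization is

$$N_0(x)=\frac1{\sqrt n}\sum_{j=1}^n\sqrt s\,a_j\,\sigma(w_j\cdot x),$$

with independent standard Gaussian $a_j\in\mathbb R$ and $w_j\in\mathbb R^d$. It has $p=n(d+1)$ parameters. Put $\rho=1/s$. After division by $s$, its NTK is $k=k_1+\rho k_2$, where

$$k_1(x,x')=\frac{x\cdot x'}n\sum_ja_j^2\sigma'(w_j\cdot x)\sigma'(w_j\cdot x'),\qquad k_2(x,x')=\frac1n\sum_j\sigma(w_j\cdot x)\sigma(w_j\cdot x').$$

As in AP, the predictor is

$$\hat y(x)=\nu N_0(x)+k(x,X)\big(k(X,X)+\gamma I\big)^{-1}\big(y-\nu N_0(X)\big),$$

with $\nu=0$ for the centered model and $\nu=1$ otherwise. At $\gamma=0$ we use the pseudoinverse. The test error $E_{\rm test}=\mathbb E(Y(x)-\hat y(x))^2$ is averaged over the test point, the training inputs and the initialization.

**Assumption 1.** The activation $\sigma$ is Lipschitz and not affine, and it has zero mean under the standard Gaussian law.

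This covers tanh, erf and AP's centered ReLU.

**Assumption 2.** For a fixed integer $b\ge1$, which may be arbitrarily large,

$$d\le m\le d^b,\qquad \frac{m\log^2m}{d}\le n\le d^b,\qquad \frac1b\le s\le d^b .$$

Throughout, $d$ is sufficiently large. The constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\sigma$ and $b$.

Let $\mu_r$ be the square of the $r$th coefficient of $\sigma$ in the orthonormal Hermite basis. Averaging over the initialization gives the kernels

$$\bar k_1(x,x')=\sum_{r\ge1}r\mu_r(x\cdot x')^r,\qquad \bar k_2(x,x')=\sum_{r\ge1}\mu_r(x\cdot x')^r.\tag{2}$$

Denote their eigenvalues on harmonics of degree $\ell$ by $\lambda_\ell$ and $\lambda'_\ell$.

For fixed $\ell$ with $\mu_\ell>0$, we have $\lambda_\ell\asymp d^{-\ell}$. The upper bound holds because $\bar k_1$ has bounded trace. The lower bound holds because $(x\cdot x')^\ell$ has eigenvalue $\ell!/(d(d+2)\cdots(d+2\ell-2))$ in degree $\ell$.

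## 3. Four Ranges of Width

This section gives an informal explanation of (1). It is not used in the proofs.

The fitted parameter vector has squared norm about $D$, and a wide network shares this norm comparably between its layers. Each feature also has a high-degree part that the teacher does not need, and these parts are nearly orthogonal across features. A layer with $P$ parameters therefore adds an error of about $D/P$. This is $D/(nd)$ for the first layer and $D/n$ for the second.

When $n<m$, the training data can detect the error added by the second layer. The fit shrinks that layer's update by a factor of about $n/m$, which reduces its error to $Dn/m^2$.

For $m\ge D\sqrt d$, this produces four ranges.

| Width | Test error | Effect of widening |
|---|---|---|
| $m\log^2m/d\le n\le m/\sqrt d$ | $D/(nd)$ | falls |
| $m/\sqrt d\le n\le m$ | $Dn/m^2$ | rises |
| $m\le n\le m^2/D$ | $D/n$ | falls |
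| $n\ge m^2/D$ | $D^2/m^2$ | none in order |

Counting the ranks of the two layer kernels locates the peak at $n\asymp m$. It does not predict the valley at $m/\sqrt d$ or the end of the last descent at $m^2/D$.

## 4. Overview of Techniques

The error in (1) can be an arbitrarily large negative power of $d$. Replacing the kernel by a Gaussian equivalent with an additive error is therefore too coarse. We use three steps that lose only constant factors.

### 4.1 From Test Error to Coefficients

Write $K_1=k_1(X,X)$ and $K_2=k_2(X,X)$. The leave-one-out identity behind generalized cross-validation (Golub et al., 1979) reduces the centered test error to $\mathbb E\|\alpha\|^2/m$, where

$$K=K_1+\rho K_2+I,\qquad \alpha=K^{-1}y.$$

The ridge can be set to one because the kernel matrix is bounded below with overwhelming probability.

### 4.2 Separating the Layers

Let $A_i=\bar k_i(X,X)$. The matrix $K_1$ is close to $A_1$ in relative operator norm, but $K_2$ need not be close to $A_2$. Put $\theta=1$ if $sn>m$ and $\theta=0$ otherwise, and define

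$$\tilde K=A_1+\rho K_2+I,\qquad A=A_1+\theta\rho A_2+I,$$

$$\tilde\alpha=\tilde K^{-1}y,\qquad\bar\alpha=A^{-1}y,\qquad\Lambda=y^\top A^{-1}y .$$

The step from $\bar\alpha$ to $\tilde\alpha$ introduces the randomness of the second-layer kernel. The step from $\tilde\alpha$ to $\alpha$ introduces that of the first.

### 4.3 Lower Bounds from Test Vectors

For each layer, we construct a random vector that has controlled size and a large correlation with the fluctuation caused by that layer. The two fluctuations cannot cancel, because only the first depends on the weights $a_j$.

## 5. Noiseless Test Error

All proofs for this section are in the Supplemental Material. Define

$$\omega_1=\frac m{nd},\qquad\omega_2=\frac{mn}{(m+sn)^2},\qquad\delta_\ell=\frac1{1+m\lambda_\ell}.$$

Call $X$ *regular* if $\max_{i\ne i'}|x_i\cdot x_{i'}|\le d^{-1/4}$ and $\|X\|^2\le C_0m/d$, where $C_0$ is a large absolute constant. The mechanism behind the peak is present for every regular design and every label vector.

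**Proposition 1.** *Under Assumptions 1 and 2, fix a regular $X$ and any $y\in\mathbb R^m$. With expectations over the initialization,*

$$\mathbb E\|\tilde\alpha-\bar\alpha\|_A^2\le C\omega_2\Lambda,\qquad\mathbb E\|\tilde\alpha-\mathbb E\tilde\alpha\|^2\ge c\,\omega_2\Lambda .$$

**Theorem 1.** *Under Assumptions 1 and 2, let $Y\in L^2$ have mean zero, and put*

$$\mathcal E=\sum_{\ell\ge1}\|P_\ell Y\|^2\,\delta_\ell\,(\delta_\ell+\omega_1+\omega_2)+\nu s\Big(\frac{sn}{m+sn}\Big)^2.\tag{3}$$

*Then $E_{\rm test}\ge c\,\mathcal E$ for every $\gamma\ge0$, and $E_{\rm test}\le C\mathcal E$ for $d^{-b}\le\gamma\le1$. In particular, the optimally regularized error $E^*=\inf_{\gamma\ge0}E_{\rm test}$ satisfies $E^*\asymp\mathcal E$.*

**Remark 1.** The constants do not depend on the teacher. The theorem includes the critical scalings $m\asymp d^\ell$ and $n\asymp m$.

**Remark 2.** The condition $\gamma\ge d^{-b}$ only controls rare ill-conditioned kernels. The upper bound also holds at $\gamma=0$ after discarding an event whose probability is smaller than every power of $1/d$.

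## 6. Test Error in Limiting Cases

In this section $s\asymp1$, and $Y$ is a unit-norm harmonic of degree $\ell\ge1$ with $D=1/\lambda_\ell\le m$. Then $\delta_\ell\asymp D/m$, so for $\nu=0$ formula (3) becomes (1). Statements about linear teachers assume $\mu_1>0$, so that $D\asymp d$.

### 6.1 Large Width

**Corollary 1.** *For the centered model, $E^*\gtrsim D^2/m^2$. This order is attained if and only if*

$$n\gtrsim\frac{m^2}D\qquad\text{or}\qquad\frac{m^2}{dD}\lesssim n\lesssim D .$$

*At $n\asymp m$, we have $E^*\asymp D/m$.*

*Proof.* Dividing (1) by $D^2/m^2$ gives a quantity of order $1+m^2/(ndD)+\min(n,m^2/n)/D$. ∎

The second window is empty when $m\gg D\sqrt d$. For a linear teacher with $m\gg d^{3/2}$, the fast curve therefore holds exactly when $p\gtrsim m^2$. AP's quadratic scale remains the correct threshold, although the peak now occurs much earlier, at $p\asymp md$.

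### 6.2 Large Dataset

Fix a width $n\gg D$ and increase $m$ in the centered model. By (1), the error follows $D^2/m^2$ only until $m\asymp\sqrt{Dn}$. It then stays at order $D/n$ until $m\asymp n$, falls as $Dn/m^2$ until $m\asymp n\sqrt d$, and stays at order $D/p$ for the rest of our range. The learning curve thus has two plateaus, one for each layer.

### 6.3 No Centering

For $\nu=1$, Theorem 1 gives

$$E^*\asymp\frac{D^2}{m^2}+\frac D{nd}+\frac{n^2}{(m+n)^2}.$$

The last term of (1) has been absorbed, since it is the geometric mean of the first and last terms here.

For a linear teacher, minimizing over $n$ gives $E^*\gtrsim m^{-2/3}$. This order is attained at $n\asymp m^{2/3}$ when $d^{3/2}\le m\le d^{3-\epsilon}$ for a fixed $\epsilon>0$.

## 7. The Height of the Second Peak

We now allow general $s$, and we optimize the ridge separately at each width.

**Corollary 2.** *Consider the centered model. For every mean-zero teacher and all widths $n\le n'$ satisfying Assumption 2,*

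$$E^*(n')\le C\Big(1+\frac{\sqrt d}s\Big)E^*(n).$$

*This is sharp. Suppose that $s\le\sqrt d$ and that $Y$ is a harmonic of degree $\ell\ge1$ with $m\lambda_\ell\ge\sqrt d$. Then*

$$E^*(\lceil m/s\rceil)\ge c\,\frac{\sqrt d}s\,E^*(\lceil m/\sqrt d\rceil).$$

*Proof.* Put $\omega=\omega_1+\omega_2$. This function decreases for $n\ge m/s$. For $n\le m/s$,

$$\omega(n)\ge\frac m{nd}+\frac n{4m}\ge\frac1{\sqrt d},\qquad\omega(n')\le\omega_1(n)+\frac1{4s}.$$

In both cases $\omega(n')\le(1+\sqrt d/(4s))\,\omega(n)$, and the upper bound follows term by term from (3).

For sharpness, both widths satisfy Assumption 2 with $b+1$ in place of $b$. We have $\delta_\ell\le d^{-1/2}$, $\omega(\lceil m/\sqrt d\rceil)\le3d^{-1/2}$ and $\omega(\lceil m/s\rceil)\ge c/s$. Substituting these in (3) proves the claim. ∎

In the centered model, increasing $s$ is equivalent to lowering the relative learning rate $\rho$ of the second layer. The peak therefore has bounded height for all teachers and sample sizes exactly when $\rho\lesssim d^{-1/2}$.

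As an example, take the centered ReLU, $s=1$, a linear teacher and $m=d^2$. The optimally regularized error has order $d^{-3/2}$ at width $d^{3/2}$, order $d^{-1}$ at width $d^2$, and order $d^{-2}$ at width $d^3$.

## 8. Conclusion

We have determined the order of the noiseless NTK test error at polynomial widths, starting a factor $\log^2m$ above the interpolation threshold. The second layer holds a vanishing fraction of the parameters. It nevertheless sets the width needed for fast learning and creates a peak of polynomial height.

Our results concern the kernel predictor with spherical inputs and a deterministic nonnegative ridge. They do not give leading constants, and they do not cover the first peak at $p\asymp m$. Whether gradient descent on the nonlinear network obeys (1) remains open.

---

# Supplemental Material

## S1. Concentration of the kernels

A quantity is *negligible* if it is $O(d^{-r})$ for every $r$. An event is *overwhelming* if its complement has negligible probability. Regularity of $X$ is overwhelming, by the standard bounds $\mathbb P(|x\cdot x'|>t)\le2e^{-cdt^2}$ and $\mathbb P(\|X\|^2>C_0m/d)\le2e^{-cm}$ for $m\ge d$ (Vershynin, 2018).

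Suppose that $\Xi\ge0$ is unchanged by a common rotation of all inputs and all $w_j$. Averaging over that rotation gives

$$\mathbb E\big[\|y\|^2\,\Xi\big]=m\|Y\|^2\,\mathbb E\,\Xi.\tag{S1}$$

The exceptional events below are invariant in this sense. By (S1) and Cauchy–Schwarz, they contribute only a negligible multiple of $\|Y\|^2$ to any quantity bounded by $\|y\|^2$ times an invariant variable with polynomially bounded second moment. Our main terms are at least an inverse power of $d$, so we absorb such contributions.

### S1.1 The averaged kernels

Set $L=4b+4$ and $Q=X^\top X$. A non-affine Lipschitz function is not a polynomial, so $\sum_{r>L}\mu_r>0$. Also $\sum_rr\mu_r=\mathbb E\sigma'(Z)^2<\infty$ for standard Gaussian $Z$.

We use the familiar Hadamard-power argument for nearly orthogonal data (see, for example, Wang and Zhu, 2023). Every $Q^{\odot r}$ is positive semidefinite. For regular $X$ and $r>L$, we have $\|Q^{\odot r}-I\|\le md^{-r/4}\le1/2$. Hence (2) gives $A_2\succeq cI$ and $A_1\preceq LA_2+CI$. It follows that

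$$cI\preceq A_2\preceq A_1\preceq A\preceq CA_2,\qquad\operatorname{tr}A\le Cm.\tag{S2}$$

For every $X$, regular or not, we have $A_2\preceq A_1$, $\tilde K\succeq cA$, and $A,\tilde K,K\succeq I$. In particular,

$$\|\tilde K^{-1}u\|_A^2\le Cu^\top\tilde K^{-1}u\le C\|u\|^2.\tag{S3}$$

The kernel $(x\cdot x')^r$ has nonnegative eigenvalues, which vanish in degrees above $r$. For $r>L$, they are at most $\mathbb E(x\cdot x')^L\le C/(md)$. Therefore

$$\lambda'_\ell\le\lambda_\ell\le L\lambda'_\ell+\frac C{md}\quad\text{for all }\ell,\qquad\lambda_\ell\le\frac C{md}\quad\text{for }\ell>L.\tag{S4}$$

### S1.2 The random kernels

Define

$$f_j=\sigma(X^\top w_j),\qquad U_j=X\operatorname{diag}\big(\sigma'(X^\top w_j)\big),\qquad H_j=U_j^\top U_j.$$

Then $K_1=\frac1n\sum_ja_j^2H_j$ and $K_2=\frac1n\sum_jf_jf_j^\top$. Given $X$, we have $\mathbb EH_j=A_1$ and $\mathbb Ef_jf_j^\top=A_2$. For regular $X$, $\|H_j\|\le Cm/d$.

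Put $\Delta=K_1-A_1$ and $\varepsilon=(\log m)^{-1/4}$. Part (a) of the next lemma is a version of the kernel concentration theorem of Montanari and Zhong (2022).

**Lemma S1.** *Fix a regular $X$.*

*(a) With overwhelming probability, $\|A_1^{-1/2}\Delta A_1^{-1/2}\|\le\varepsilon$.*

*(b) Let $M\succeq I$ be fixed, with $\operatorname{tr}M\le Cm$. Then $\bar q=\operatorname{tr}(A_2M^{-1})\asymp m$, and with overwhelming probability*

$$|f_j^\top M^{-1}f_j-\bar q|\le Cmd^{-1/4}.$$

*Proof.* (a) We use the matrix Laplace bound of Tropp (2012): if $n$ independent symmetric $m\times m$ matrices satisfy $\mathbb Ee^{B_j}\preceq e^\kappa I$, then $\mathbb P(\lambda_{\max}(\sum_jB_j)\ge t)\le me^{n\kappa-t}$.

The matrices $\hat H_j=A_1^{-1/2}H_jA_1^{-1/2}$ have mean $I$ and satisfy $0\preceq\hat H_j\preceq RI$, where $R=Cm/d$. For $|t|\le1/4$,

$$\mathbb Ee^{ta_j^2}=(1-2t)^{-1/2}\le1+t+3t^2.$$

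So for $|u|\le1/(4R)$, the matrices $B_j=u(a_j^2\hat H_j-I)$ satisfy the hypothesis with $\kappa=3u^2R$. Take $u=\pm\varepsilon/(6R)$. The failure probability is at most

$$2m\,e^{-n\varepsilon^2/(12R)}\le2m\,e^{-c\log^{3/2}m},$$

which is negligible.

(b) By (S2), $cm^2/\operatorname{tr}M\le c\operatorname{tr}M^{-1}\le\bar q\le Cm$. The function $w\mapsto\|M^{-1/2}\sigma(X^\top w)\|$ has second moment $\bar q$ and is $C\sqrt{m/d}$-Lipschitz. By Gaussian concentration, it lies within $Cd^{-1/4}\sqrt m$ of $\sqrt{\bar q}$, except with probability $2e^{-c\sqrt d}$. ∎

Taking $M=I$ shows that $\max_j\|f_j\|^2\le Cm$ is overwhelming. We may therefore apply (b) conditionally to matrices built from the other neurons, since their traces are at most $Cm$ with overwhelming probability.

## S2. Reduction to the coefficient vector

Append the test point to $X$ to form $X_+$. Section S1 applies equally to these $m+1$ points. Put

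$$B=k(X_+,X_+),\qquad v=Y(X_+)-\nu N_0(X_+).$$

Let $\mathcal G$ be the event that $B\succeq cI$ and $\max_iB_{ii}\le C$. The first condition is overwhelming by (S2) and Lemma S1(a). The second is overwhelming by chi-squared tails, since

$$B_{ii}\le\frac Cn\sum_j\big(1+a_j^2+(w_j\cdot x_i)^2\big)\qquad\text{and}\qquad n\ge\log^2m.$$

Whenever $B+\gamma I$ is invertible, block inversion gives

$$Y(x)-\hat y(x)=\frac{[(B+\gamma I)^{-1}v]_{m+1}}{[(B+\gamma I)^{-1}]_{m+1,m+1}}.$$

The reciprocal of the denominator lies between $\lambda_{\min}(B)+\gamma$ and $B_{m+1,m+1}+\gamma$. On $\mathcal G$, it is therefore of order $1+\gamma$. The points are exchangeable and $\mathcal G$ is symmetric in them, so

$$\mathbb E\big[(Y(x)-\hat y(x))^21_{\mathcal G}\big]\asymp\frac{(1+\gamma)^2}m\,\mathbb E\big[\|(B+\gamma I)^{-1}v\|^21_{\mathcal G}\big].$$

For $t>0$ and all $\gamma\ge0$, we have $(1+\gamma)/(t+\gamma)\ge1/(t+1)$. The reverse inequality holds up to a constant when $t\ge c$ and $\gamma\le1$.

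If $\gamma\ge d^{-b}$, the absolute prediction error is always at most $(1+d^bB_{m+1,m+1})\|v\|$, so $\mathcal G^c$ contributes negligibly to the test error. It also contributes negligibly to $\mathbb E\|(B+I)^{-1}v\|^2$.

Theorem 1 and Remark 2 therefore follow once we prove $\mathbb E\|(B+I)^{-1}v\|^2\asymp m\mathcal E$. From now on we write $m$ for $m+1$, which changes only constants, so that $B+I=K$.

The substitution $a\mapsto-a$ fixes $K$ and negates $N_0$. Hence

$$\mathbb E\|K^{-1}v\|^2=\mathbb E\|\alpha\|^2+\nu\,\mathbb E\|K^{-1}N_0(X)\|^2.$$

The map $Y\mapsto\mathbb E\|\alpha\|^2$ is a bounded, orthogonally invariant quadratic form on $L^2$. The harmonic spaces are inequivalent irreducible representations. By Schur's lemma, the form has no cross terms between degrees and is a multiple of the squared norm in each degree.

It therefore suffices to prove the following two estimates, where $Y$ is a unit-norm harmonic of any degree $\ell\ge1$:

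$$\mathbb E\|\alpha\|^2\asymp m\,\delta_\ell(\delta_\ell+\omega_1+\omega_2),\tag{S5}$$

$$\mathbb E\|K^{-1}N_0(X)\|^2\asymp ms\Big(\frac{sn}{m+sn}\Big)^2.\tag{S6}$$

## S3. The second layer: proof of Proposition 1

Fix a regular $X$ and a vector $y\ne0$. For any fixed $u$, independence of the neurons and Lemma S1(b) with $M=I$ give

$$\mathbb E\|(K_2-A_2)u\|^2\le\frac1n\,\mathbb E\big[\|f_1\|^2(f_1\cdot u)^2\big]\le C\frac mn\|u\|_A^2.\tag{S7}$$

### S3.1 Upper bound

Suppose first that $sn>m$. Then $\tilde\alpha-\bar\alpha=-\rho\tilde K^{-1}(K_2-A_2)\bar\alpha$. By (S3) and (S7),

$$\mathbb E\|\tilde\alpha-\bar\alpha\|_A^2\le C\rho^2\frac mn\Lambda\le C\omega_2\Lambda.$$

Now suppose that $sn\le m$. Put $M_j=A+\frac\rho n\sum_{i\le j}f_if_i^\top$, so that $M_0=A$ and $M_n=\tilde K$. The matrix $I-A^{1/2}\tilde K^{-1}A^{1/2}$ lies between $0$ and $I$, so it dominates its square. This fact and the Sherman–Morrison formula give

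$$\|\tilde\alpha-\bar\alpha\|_A^2\le y^\top(A^{-1}-\tilde K^{-1})y=\sum_{j=1}^n\frac{(f_j^\top M_{j-1}^{-1}y)^2}{sn+f_j^\top M_{j-1}^{-1}f_j}.$$

Each summand is at most $\Lambda$. Its denominator is at least $cm$ with overwhelming probability. Since $A_2\preceq A\preceq M_{j-1}$, its numerator has conditional mean

$$y^\top M_{j-1}^{-1}A_2M_{j-1}^{-1}y\le\Lambda.$$

The expected sum is therefore at most $Cn\Lambda/m\le C\omega_2\Lambda$.

### S3.2 Lower bound

Put $\beta=A_2^{-1}y$, and use the mean-zero test vector

$$T=(K_2-A_2)\beta=\frac1n\sum_jT_j,\qquad T_j=(f_j\cdot\beta)f_j-y.$$

By (S2) and (S7), $\mathbb E\|T\|^2\le Cm\Lambda/n$.

To remove the first neuron, write

$$f=f_1,\qquad M=\tilde K-\frac\rho nff^\top,\qquad u=M^{-1}y,\qquad q=f^\top M^{-1}f.$$

Then $u$ is independent of $f$, and

$$\tilde\alpha=u-\frac{(f\cdot u)\,M^{-1}f}{sn+q}.$$

By exchangeability of the neurons and $\mathbb ET_1=0$,

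$$-\mathbb E[\tilde\alpha\cdot T]=-\mathbb E[(\tilde\alpha-u)\cdot T_1]=\mathbb E\,\frac{q\,(f\cdot u)(f\cdot\beta)-(f\cdot u)^2}{sn+q}.\tag{S8}$$

Let $t=m/(m+sn)$ and $\bar q=\operatorname{tr}(A_2M^{-1})$. By Lemma S1(b), with overwhelming probability,

$$\frac{\bar q}{sn+\bar q}\asymp t,\qquad\Big|\frac q{sn+q}-\frac{\bar q}{sn+\bar q}\Big|\le Ctd^{-1/4},\qquad\frac1{sn+q}\le\frac{Ct}m.$$

Given $M$, the choice of $\beta$ yields

$$\mathbb E_f[(f\cdot u)(f\cdot\beta)]=u^\top A_2\beta=y^\top M^{-1}y.$$

This quantity, $\mathbb E_f(f\cdot u)^2$ and $\mathbb E_f(f\cdot\beta)^2$ are all at most $C\Lambda$, because $M\succeq cA$. The integrand in (S8) is always at most $C(1+\|f\|^2)\Lambda$ in absolute value, so the exceptional event contributes a negligible multiple of $\Lambda$. Thus

$$-\mathbb E[\tilde\alpha\cdot T]\ge ct\,\mathbb E[y^\top M^{-1}y]-Ctd^{-1/4}\Lambda.$$

Convexity of the matrix inverse and $\mathbb EM\preceq CA$ give $\mathbb E[y^\top M^{-1}y]\ge c\Lambda$. For large $d$, the right side is therefore at least $ct\Lambda$. Since $\mathbb ET=0$, Cauchy–Schwarz gives

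$$\mathbb E\|\tilde\alpha-\mathbb E\tilde\alpha\|^2\ge\frac{(ct\Lambda)^2}{Cm\Lambda/n}\ge c\,\omega_2\Lambda.\qquad∎$$

## S4. The infinite-width coefficients

Let $Y$ be a unit-norm harmonic of degree $\ell\ge1$. From here on, put

$$D=(\lambda_\ell+\theta\rho\lambda'_\ell)^{-1}.$$

By (S4), $D\asymp1/\lambda_\ell$. In Sections S4 and S5 we assume $D\le c_0m$, where $c_0\le1$ is a sufficiently small constant.

In the space of square-integrable $\mathbb R^{d+1}$-valued functions of a standard Gaussian $w$, define

$$\Phi_x(w)=\big(\sigma'(w\cdot x)\,x,\ \sqrt{\theta\rho}\,\sigma(w\cdot x)\big),\qquad\Psi=D\,\mathbb E_x[Y(x)\Phi_x].$$

The kernel of $\Phi$ is $\bar k_1+\theta\rho\bar k_2$, which has eigenfunction $Y$ with eigenvalue $1/D$. Hence $\langle\Psi,\Phi_x\rangle=Y(x)$ and $\|\Psi\|^2=D$. It follows that

$$F(u):=\Big\|\sum_iu_i\Phi_{x_i}-\Psi\Big\|^2+\|u\|^2=D-\Lambda+\|u-\bar\alpha\|_A^2.$$

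In particular, $F(\bar\alpha)=D-\Lambda\ge0$.

At $u=Dy/m$, the sum is an average of $m$ independent vectors with mean $\Psi$ and second moment at most $CD^2$. Therefore

$$\mathbb EF(\bar\alpha)+\mathbb E\|\bar\alpha-Dy/m\|_A^2=\mathbb EF(Dy/m)\le CD^2/m.\tag{S9}$$

This gives $\mathbb E\|\bar\alpha\|^2\le CD^2/m$, and it gives $\mathbb E\Lambda\ge D/2$ if $c_0$ is small. Since $\Lambda=y\cdot\bar\alpha$, Cauchy–Schwarz gives $\mathbb E\|\bar\alpha\|^2\ge(\mathbb E\Lambda)^2/m$. In summary,

$$\Lambda\le D,\qquad\mathbb E\Lambda\asymp D,\qquad\mathbb E\|\bar\alpha\|^2\asymp D^2/m.\tag{S10}$$

Let $g(w)$ consist of the first $d$ components of $\Psi(w)$. Then (S9) also gives

$$\mathbb E\|U_1\bar\alpha-g(w_1)\|^2\le CD^2/m.\tag{S11}$$

Let $g^\perp(w)$ be the component of $g(w)$ orthogonal to $w$, and let $\mathcal S=\{d/2\le\|w\|^2\le2d\}$. We claim that

$$\mathbb E\big[\|g^\perp\|^21_{\mathcal S}\big]\asymp D.\tag{S12}$$

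The upper bound follows from $\|\Psi\|^2=D$.

For the lower bound, note that $g=\nabla h$, where $h(w)=D\,\mathbb E_x[Y(x)\sigma(w\cdot x)]$. By (S4) and $D\le m$, we have $\mathbb Eh^2=D^2\lambda'_\ell\ge cD$. The set $\mathcal S^c$ contributes negligibly, because $|h(w)|\le CD(1+\|w\|)$.

By the Funk–Hecke formula, $h$ restricts to a harmonic of degree $\ell$ on each sphere $\|w\|=r$. On that sphere, the mean of $\|g^\perp\|^2$ is $\ell(\ell+d-2)/r^2$ times the mean of $h^2$. Since $\ell\ge1$, this factor is at least $1/4$ on $\mathcal S$. This proves (S12).

## S5. The first layer

For random vectors $z,v$ and a random positive definite matrix $M$, we have

$$|z\cdot v|\le(z^\top Mz)^{1/2}\,\|v\|^{1/2}\,\|M^{-1}v\|^{1/2}.$$

Hölder's inequality then gives

$$\big(\mathbb E[z\cdot v]\big)^4\le\big(\mathbb E[z^\top Mz]\big)^2\;\mathbb E\|v\|^2\;\mathbb E\|M^{-1}v\|^2.\tag{S13}$$

**Lemma S2.** *Put $v=H_1\bar\alpha$ and $V=mD/d$. Then $\mathbb E\|v\|^2\le CV$ and $\mathbb E\|\tilde K^{-1}v\|^2\ge cV$.*

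*Proof.* For regular $X$, we have $H_1^2\preceq C(m/d)H_1$ and $\bar\alpha^\top A_1\bar\alpha\le\Lambda\le D$. This proves the upper bound. For the lower bound, we construct a test vector for (S13).

**The test function.** For $w\in\mathcal S$, define

$$\varphi_w(x)=\sigma'(w\cdot x)\,g^\perp(w)\cdot x,\qquad z_w=P_{>L}\varphi_w,\qquad\tau_w=\|g^\perp(w)\|^2/d.$$

Set all three to zero outside $\mathcal S$. By (S12), $m\,\mathbb E\tau_w\asymp V$.

The reflection that reverses $g^\perp(w)$ fixes $w$ and negates $\varphi_w$. It therefore negates $z_w$, so $z_w$ is orthogonal to every function of $w\cdot x$. We also claim that

$$\|z_w\|_{L^2}^2\ge c\tau_w,\qquad\|z_w\|_{L^4}^2\le C\tau_w.\tag{S14}$$

After a rotation, $\varphi_w=\sqrt{\tau_w}\,\sigma'(r\xi_1)\xi_2$. Here $r^2\in[1/2,2]$, and $\xi$ consists of the first two coordinates of $\sqrt d\,x$. The projection $P_{\le L}\varphi_w$ is invariant under orthogonal maps of the other coordinates, so it is a polynomial in $\xi$ of degree at most $L$.

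The density of $\xi$ is proportional to $(1-\|\xi\|^2/d)_+^{(d-4)/2}$. For large $d$, it is at most $Ce^{-\|\xi\|^2/4}$, and it is bounded below on any fixed rectangle.

The function $\sigma'$ is bounded and not almost everywhere constant. So there is a bounded interval $J$ on which it does not agree almost everywhere with a polynomial of degree at most $L$. Hence $\sigma'(t_1)t_2$ has positive distance from such polynomials in $L^2(J\times[-1,1])$. The substitution $t_1=r\xi_1$ and the lower density bound give the first part of (S14).

For the second part, $\|P_{\le L}\varphi_w\|_{L^2}\le C\sqrt{\tau_w}$. By the lower density bound, the coefficients of this polynomial are $O(\sqrt{\tau_w})$. By the upper density bound, both it and $\varphi_w$ have $L^4$ norm $O(\sqrt{\tau_w})$. This proves (S14).

**Correlation.** Let $z=(z_{w_1}(x_i))_{i\le m}$, so that $\mathbb E\|z\|^2\asymp V$. The $i$th entry of $U_1^\top g(w_1)$ is $\varphi_{w_1}(x_i)$ plus a function of $w_1\cdot x_i$, whenever $w_1\in\mathcal S$. Therefore

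$$\mathbb E\big[z\cdot U_1^\top g(w_1)\big]=m\,\mathbb E\|z_w\|_{L^2}^2\ge cV.$$

For regular $X$, $\|U_1\|^2\le Cm/d$. Together with (S11), this gives $\mathbb E\|v-U_1^\top g(w_1)\|^2\le CVD/m$. Thus, for small $c_0$,

$$\mathbb E[z\cdot v]\ge cV-CV\sqrt{D/m}\ge cV/2.$$

**Size.** Average over $w_2,\dots,w_n$, and use $A_2\preceq A_1$ and $\rho\le b$. This gives

$$\mathbb E[z^\top\tilde Kz]\le C\,\mathbb E\big[z^\top A_1z+\|z\|^2+(f_1\cdot z)^2\big].$$

Condition on $w_1=w$. The function $z_w$ contains only degrees above $L$. Separating diagonal and off-diagonal terms and using (S4),

$$\mathbb E_X[z^\top A_1z]\le\Big(Cm+m^2\sup_{\ell'>L}\lambda_{\ell'}\Big)\|z_w\|_{L^2}^2\le Cm\tau_w.$$

The summands of $f_1\cdot z$ are independent and have mean zero. Also $\mathbb E_x\sigma(w\cdot x)^4\le C$ on $\mathcal S$. By (S14),

$$\mathbb E_X(f_1\cdot z)^2=m\,\mathbb E_x\big[\sigma(w\cdot x)^2z_w(x)^2\big]\le Cm\tau_w.$$

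Hence $\mathbb E[z^\top\tilde Kz]\le CV$. Applying (S13) with $M=\tilde K$ completes the proof. ∎

## S6. Total test error

### S6.1 Learned degrees

We prove (S5) when $D\le c_0m$. Define the first-order approximation

$$\alpha_0=\tilde\alpha-\tilde K^{-1}\Delta\bar\alpha.$$

By independence of the neurons, $\mathbb Ea_j^4=3$ and Lemma S2,

$$\mathbb E\|\Delta\bar\alpha\|^2\le\frac3n\,\mathbb E\|H_1\bar\alpha\|^2\le C\omega_1D.\tag{S15}$$

Together with (S3), Proposition 1 and (S10), this gives

$$\mathbb E\|\alpha_0-\bar\alpha\|_A^2\le C(\omega_1+\omega_2)D.\tag{S16}$$

For the lower bound, condition on $X$ and all $w_j$. Then $\alpha_0$ is an affine function of the independent variables $a_j^2$, each of variance $2$. Its second moment is at least its conditional variance, so Lemma S2 gives

$$\mathbb E\|\alpha_0\|^2\ge\frac2n\,\mathbb E\|\tilde K^{-1}H_1\bar\alpha\|^2\ge c\,\omega_1D.$$

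By this bound and (S15),

$$\mathbb E\|\tilde\alpha\|^2\le2\,\mathbb E\|\alpha_0\|^2+C\omega_1D\le C\,\mathbb E\|\alpha_0\|^2.$$

The two parts of Proposition 1, with (S10), give

$$\omega_2D\le C\,\mathbb E\|\tilde\alpha\|^2,\qquad\frac{cD^2}m\le\mathbb E\|\bar\alpha\|^2\le2\,\mathbb E\|\tilde\alpha\|^2+C\omega_2D.$$

So $\mathbb E\|\alpha_0\|^2$ dominates each of $\omega_1D$, $\omega_2D$ and $D^2/m$. With (S10) and (S16), we obtain

$$\mathbb E\|\alpha_0\|^2\asymp\frac{D^2}m+(\omega_1+\omega_2)D.\tag{S17}$$

It remains to pass from $\alpha_0$ to $\alpha$. Since $K=\tilde K+\Delta$, the resolvent identity gives

$$\alpha-\alpha_0=-K^{-1}\Delta(\alpha_0-\bar\alpha).$$

On the event of Lemma S1(a), $K\succeq A_1/2$. For every $u$ we then have

$$\|K^{-1}\Delta u\|\le\|\Delta u\|_{K^{-1}}\le\sqrt2\,\varepsilon\|u\|_A.$$

Off that event, $\|\alpha-\alpha_0\|\le(2+\|\Delta\|)\|y\|$, which contributes negligibly. By (S16),

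$$\mathbb E\|\alpha-\alpha_0\|^2\le C\varepsilon^2(\omega_1+\omega_2)D.$$

Since $\varepsilon\to0$, (S17) also holds for $\alpha$. As $\delta_\ell\asymp D/m$, this is (S5).

### S6.2 Unlearned degrees

Suppose that $D>c_0m$, which includes the case $\lambda_\ell=0$. Then $\delta_\ell\asymp1$ and $\omega_1+\omega_2\le C$, so (S5) asserts that $\mathbb E\|\alpha\|^2\asymp m$.

The upper bound follows from $K\succeq I$. For the lower bound,

$$\mathbb E[y^\top Ky]\le Cm+m^2(\lambda_\ell+\rho\lambda'_\ell)\le Cm.$$

Applying (S13) with $z=v=y$ and $M=K$ gives $\mathbb E\|\alpha\|^2\ge cm$.

### S6.3 The initial function

We have $N_0(X)=\sqrt{s/n}\,\sum_ja_jf_j$, and $K$ does not depend on the signs of the $a_j$. Averaging over these signs gives

$$\mathbb E\|K^{-1}N_0(X)\|^2=s\,\mathbb E\big[a_1^2\|K^{-1}f_1\|^2\big].$$

Let $K_\circ=K-\frac\rho nf_1f_1^\top=M+\Delta$, with $M$ as in Section S3.2. By Lemma S1, the following all hold with overwhelming probability:

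$$\tfrac12M\preceq K_\circ\preceq2M,\qquad q_\circ:=f_1^\top K_\circ^{-1}f_1\asymp m,\qquad\|f_1\|^2\le Cm.$$

On this event, the inequalities $q_\circ/\|f_1\|\le\|K_\circ^{-1}f_1\|\le\|f_1\|$ give $\|K_\circ^{-1}f_1\|^2\asymp m$. The Sherman–Morrison formula gives

$$K^{-1}f_1=\frac{sn}{sn+q_\circ}\,K_\circ^{-1}f_1.$$

The complementary event contributes negligibly, since $\|K^{-1}f_1\|\le\|f_1\|$. This proves (S6) and completes the proof of Theorem 1. ∎
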